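# Competitive Sequencing with an Unknown Number of Query Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In contract scheduling and online bidding, an algorithm commits to an increasing sequence without knowing where it will be stopped. Angelopoulos, Arsénio and Kamali determined the best ratio $c(k,r)$ of an $r$-robust algorithm that first receives correct responses to $k$ binary queries. For at most $\tau\le k/4$ erroneous responses, they gave a guarantee that depends on the tolerance $\tau$, however few errors occur.

We determine, up to lower-order terms, the optimal performance for all error counts simultaneously. Let $\beta(n,e)$ be the Berlekamp–Zigangirov exponent for $n$ questions and $e$ lies. For all $\tau\le k$ and $r\ge4$, we give one deterministic $r$-robust schedule whose ratio under $\eta$ errors is at most
$$c\big(\beta(k-\tau+\eta,\eta)-O(\tau^{2/3}+\log k),\ r\big)\qquad\text{for every }\eta\le\tau .$$
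For fixed $r$, a lower bound matches this up to the $O(\cdot)$ term at every $\eta$. It applies to all schedules that improve on $r$ by a constant factor under $\tau$ errors. As a consequence, we characterize exactly the achievable rates of convergence to the ideal ratio, as functions of the error fraction, for both problems.

**Keywords:** Competitive analysis, contract scheduling, online bidding, noisy queries, Rényi–Ulam games.

## 1. Introduction

A real-time system may be asked for a solution at any moment, whereas many algorithms are useful only if they run for a time fixed in advance. Russell and Zilberstein [2] reconciled the two by executing such a *contract algorithm* repeatedly, with increasing lengths $X=(x_i)_{i\ge0}$. If $\ell(X,T)$ is the longest contract finished by the interruption time $T$, the *acceleration ratio* of $X$ is
$$\sup_T \frac{T}{\ell(X,T)} .$$
Its optimal value is 4, attained by doubling. The same holds for *online bidding* [3], where one pays for increasing bids until a bid reaches a hidden target $u$, and the total payment is compared with $u$.

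### 1.1. Sequencing with erroneous queries

In the query model [1, 4], the scheduler asks $k$ adaptive yes/no questions about $T$ and then selects a sequence. Let $R(\eta)$ be the supremum of $T/\ell(X,T)$ over all $T$ and all response strings with at most $\eta$ errors. We call $R$ the *error profile*. Its endpoints are the *consistency* $R(0)$ and the *robustness* $R(k)$, and a schedule is *$r$-robust* if $R(k)\le r$. The definitions for bidding are analogous.

Following [4, 5], Angelopoulos, Arsénio and Kamali [1, Theorem 13] found the optimal consistency $c(k,r)$ of an $r$-robust schedule. Their curve gives a common scale for other guarantees: a ratio of $c(\kappa,r)$ is *worth $\kappa$ perfect queries*.

On this scale, their noisy-query schedule [1, Theorems 18 and 20] is worth about $k/2-2\tau$ queries when $\eta\le\tau\le k/4$. Angelopoulos and Kamali [6] obtained a stronger bound for bidding from the search strategy of Rivest et al. [7]. It is worth about $(k-\tau)(1-H(\frac{\tau}{k-\tau}))$ queries for $\tau\le k/3$, where $H$ is the binary entropy. They also showed that one cannot exceed about $k(1-H(\tau/k))$.

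These bounds concern the single value $R(\tau)$. They leave open how much a cautious scheduler can gain when the oracle turns out to be better than anticipated. For predictions given as one number, the dependence on the actual error is studied in [8, 9].

In coding theory, Berlekamp [10] and Zigangirov [11] showed that $n$ questions with a *known* bound $e$ on the number of lies convey $\beta(n,e)+o(n)$ bits, with $\beta$ as in Definition 2. Shayevitz and Feder [12] adapt the rate to an unknown amount of noise, using randomization and allowing a small probability of failure. Our setting requires a deterministic worst-case guarantee.

### 1.2. Contribution

**Results.** We show that with tolerance $\tau$ and actual error $\eta\le\tau$, the responses are worth
$$\beta_\eta:=\beta(k-\tau+\eta,\ \eta)\tag{1}$$
perfect queries, up to lower-order terms.

- One $r$-robust schedule is worth $\beta_\eta-O(\tau^{2/3}+\log(k+1))$ queries at every $\eta\le\tau$ (Theorem 15).
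- No $r$-robust schedule with $R(\tau)\le(1-\varepsilon)r$ is worth more than $\beta_\eta+O(\log(rk/\varepsilon))$ queries at any $\eta\le\tau$ (Theorem 7).

Thus, once $\tau$ is fixed, there is no first-order tradeoff between different error counts. This extends the two-point frontier of [1] to the whole profile, and identifies all achievable convergence exponents (Theorem 16). The same characterization holds for online bidding (Theorem 18).

Table 1 compares the guarantees. With $\tau=\lfloor k/3\rfloor$, our schedule needs no estimate of the error. For large $k$, it beats the noisy-query bound of [1] even if that bound is tuned to the true $\eta$ (Observation 17).

| $\tau/k$ | [1] | [6] | here, $\eta=\tau$ | here, $\eta=\tau/2$ | here, $\eta=0$ |
|---|---|---|---|---|---|
| 1/10 | 0.300 | 0.447 | 0.531 | 0.667 | 0.900 |
| 1/4 | 0 | 0.061 | 0.174 | 0.357 | 0.750 |
| 1/3 | – | 0 | 0 | 0.231 | 0.667 |

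*Table 1: Equivalent number of perfect queries, divided by $k$, as $k\to\infty$. The last three entries of a row are achieved by the same schedule.*

The exponent at the single point $\eta=\tau$ could also be obtained from the codes of [10, 11]. What is new is the rest of the profile and its simultaneous attainment. For very small $\tau$, our additive loss makes the bound of [6] preferable at $\eta=\tau$.

**Techniques.** The main tool is a search strategy that locates a real number to $\beta(t,\eta)-o(k)$ bits after $t$ queries, for all $t$ and $\eta$ at once. It combines splitting by lie counts, as in [7, 10], with a stack that allows backtracking. The stack is in the spirit of noisy binary search [13] and the rubber method [14].

The new ingredient is that the same responses both refine the current interval and protect it against backtracking. A counter adjusts the bias of the queries so that both tasks proceed at nearly full speed. We analyze it by the telescoping argument of online gradient descent [15]. Finally, a confirmation phase, an idea familiar from feedback coding [16], turns the estimate into a set that must contain the hidden point whenever $\eta\le\tau$.

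## 2. Preliminaries

Logarithms are binary, and $k\ge1$. We assume $T\ge1$ and $u\ge1$, and allow the first contract or bid to be arbitrarily small. The lower bounds use only arbitrarily large $T$ and $u$, so they do not depend on this convention.

For $r\ge4$, let $\zeta_1\le2\le\zeta_2$ be the roots of $x^2-rx+r$. Then $\zeta_1\zeta_2=r$ and $1/\zeta_1+1/\zeta_2=1$. For $B>1$, we have $B^2/(B-1)\le r$ exactly when $B\in[\zeta_1,\zeta_2]$.

**Definition 1.** For real $\kappa\ge0$, let
$$c(\kappa,r)=\min_{B\in[\zeta_1,\zeta_2]}\frac{B^{1+2^{-\kappa}}}{B-1}.$$
For $\kappa<0$, let $c(\kappa,r)=c(0,r)=4$.

For integer $\kappa\ge 0$ this is the frontier of [1]. By differentiation, the minimum is attained at $B=\min\{\zeta_2,1+2^\kappa\}\ge2$. Moreover,
$$\zeta_1+2^{-\kappa}\ln2\ \le\ c(\kappa,r)\ \le\ \zeta_1+r2^{-\kappa}\qquad(\kappa\ge0).\tag{2}$$
The left inequality uses $B/(B-1)\ge\zeta_1$. The right one uses $B=\zeta_2$ and $\zeta_2^x\le1+(\zeta_2-1)x$ for $x\in[0,1]$. Hence $\zeta_1$ is the ideal ratio, approached with unlimited perfect queries.

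**Definition 2.** Let $\varphi=(1+\sqrt5)/2$ and $p_*=(3-\sqrt5)/4$. For real $n,e\ge0$, let $\beta(n,e)=0$ if $n\le3e$. Otherwise, let
$$\beta(n,e)=\begin{cases}n\,(1-H(e/n)),& e\le p_*n,\\ (n-3e)\log\varphi,& e\ge p_*n.\end{cases}$$

The function $\beta$ is continuous and homogeneous of degree one, and $\beta(n,e)\le n$.

**Property 3.** *For $0<z\le\sqrt5-2$, let $F_z(n,e)=n\log\frac2{1+z}+e\log z$.*

1. *If $n>3e$, then $\beta(n,e)=\sup_zF_z(n,e)$.*
2. *$F_z(n,e)=(n-3e)A_z-eD_z$, where $0<A_z<1$ and $D_z\ge0$.*

*Proof.* The expression $F_z$ increases for $z<e/(n-e)$ and decreases afterwards. This point is at most $\sqrt5-2=\varphi^{-3}$ exactly when $e\le p_*n$. Substituting $z=\min\{e/(n-e),\varphi^{-3}\}$, or letting $z\to0$ if $e=0$, proves the first part.

For the second, take $A_z=\log\frac2{1+z}$ and $D_z=\log\frac{(1+z)^3}{8z}$, and note that $(1+z)^3-8z=(1-z)(1-4z-z^2)\ge0$. □

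## 3. A lower bound on the error profile

**Overview of the proof.** For the first $k-\tau+\eta$ queries, the adversary keeps two interruptions $T<T'$ within $\eta$ errors each. It answers the remaining queries truthfully for $T'$, so $T$ ends with at most $\tau$ errors. The chosen sequence must therefore finish a long contract by time $T$. That contract either ends too early for $T'$ or delays the contract that serves $T'$.

**Analysis.** Write $C_i=x_0+\dots+x_i$. The first lemma is a variant of the growth estimates behind [1, Theorem 5].

**Lemma 4.** *Every $r$-robust sequence of contracts or bids satisfies $\liminf_iC_i/x_i\ge\zeta_1$, and $C_{i+1}\ge\zeta_1C_i$ for all large $i$.*

*Proof.* An interruption just before $C_{i+1}$, or a target just above $x_i$, shows that $C_{i+1}\le rx_i$ for large $i$. Hence $\omega_i=C_i/x_i$ lies in $[1,r)$, and
$$1/\omega_{i+1}=1-C_i/C_{i+1}\le1-\omega_i/r .$$
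So $\omega=\liminf\omega_i$ satisfies $1/\omega\le1-\omega/r$, which means $\omega\in[\zeta_1,\zeta_2]$.

If $\omega_i>\zeta_2$ for a large $i$, then $\omega_{i+1}\ge r/(r-\omega_i)>\omega_i$. The sequence then keeps increasing, which contradicts $\omega\le\zeta_2$. Thus eventually $C_i/C_{i+1}=1-1/\omega_{i+1}\le1-1/\zeta_2=1/\zeta_1$. □

The next lemma is a form of Berlekamp's volume and translation bounds [10]. We include a proof for completeness.

**Lemma 5.** *Let $n,e\ge0$ be integers and $M=\lfloor16(n+1)2^{\beta(n,e)}\rfloor$. For any $n$ adaptive queries and any $M+1$ candidates, some response string has at most $e$ errors for each of two candidates. If $e=0$, this also holds with $M=2^n$.*

*Proof.* The last claim is the pigeonhole principle. For the first, we find an integer $j\in[0,e]$ and a string of length $n'=\max\{0,n-3j\}$ that has at most $e'=e-j$ errors for each of *three* candidates. If $n\le3e$, take $j=e$.

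Otherwise, let $I(n,e)=n(1-H(e/n))$. We choose $j$ so that $I(n',e')\le\beta(n,e)+3$. If $e\le p_*n$, take $j=0$. If not, put
$$d=n-3e,\qquad e_*=\frac{p_*d}{1-3p_*}<e,\qquad e'=\lceil e_*\rceil ,$$
so that $n'=d+3e'$. In the region $e\le n/2$, the function $I$ decreases in $e$ and increases in $n$ with slope at most 1. Hence $I(n',e')\le I(d+3e_*,e_*)+3=d\log\varphi+3$, as required.

Each candidate has exactly $e'$ errors on $\binom{n'}{e'}\ge2^{n'H(e'/n')}/(n'+1)$ strings. Averaged over all strings, the number of such candidates is at least $(M+1)2^{-\beta(n,e)-3}/(n+1)>2$. This gives the three candidates.

At most $3j$ queries remain. Answer with the majority of the three, so that each response is false for at most one of them. If none receives $j+1$ new errors, we are done. Otherwise, when this first happens, the other two have $a,a'\le j$ new errors, and at most
$$3j-(j+1)-a-a'<(j-a)+(j-a')$$
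queries remain. From then on, answer truthfully when these two agree. When they disagree, answer against one that has fewer than $j$ new errors. □

**Proposition 6.** *Let $\eta\le\tau\le k$, and let $M$ be as in Lemma 5 for $(n,e)=(k-\tau+\eta,\eta)$. Every $r$-robust schedule with $R(\tau)<r$ satisfies*
$$R(\eta)\ge\zeta_1+\frac{\ln(r/R(\tau))}{2\max\{M,\zeta_2\}} .$$

*Proof.* Let $\gamma=\sqrt{r/R(\tau)}>1$, and fix $0<\rho<\zeta_1$. The scheduler selects among at most $2^k$ sequences, each of which is $r$-robust. By Lemma 4, there is a $T_0$ such that, in each of them, the last contract completed by any time $T\ge T_0$ has $C_i\ge\rho x_i$.

Apply Lemma 5 to the candidates $T_0\gamma^{j/M}$, for $0\le j\le M$. It yields $T<T'$ with $\gamma^{1/M}\le T'/T\le\gamma$. Answer the last $\tau-\eta$ queries truthfully for $T'$. Let $x_i$ and $x_{i'}$ be the last contracts of the selected sequence completed by $T$ and $T'$, respectively. Then $x_i\ge T/R(\tau)$ and $x_{i'}\ge T'/R(\eta)$.

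If $i'=i$, then $R(\eta)\ge\gamma^{1/M}C_i/x_i\ge\rho\gamma^{1/M}$. If $i'>i$, then
$$T'\ge C_i+x_{i'}\ge\frac{\rho T'}{\gamma R(\tau)}+\frac{T'}{R(\eta)} .$$
Letting $\rho\to\zeta_1$ and using $\gamma R(\tau)=r/\gamma$, we find that
$$R(\eta)\ge\zeta_1\gamma^{1/M}\qquad\text{or}\qquad\frac1{R(\eta)}\le1-\frac{\gamma}{\zeta_2}=\frac1{\zeta_1}-\frac{\gamma-1}{\zeta_2}.$$
The first case gives $R(\eta)-\zeta_1\ge(\ln\gamma)/M$. The second gives $R(\eta)-\zeta_1\ge(\gamma-1)/\zeta_2\ge(\ln\gamma)/\zeta_2$. □

**Theorem 7 (Lower bound).** *Let $0<\varepsilon<1$ and $0\le\tau\le k$. Every $r$-robust schedule with $k$ queries and $R(\tau)\le(1-\varepsilon)r$ satisfies*
$$R(\eta)\ge c\Big(\beta_\eta+\log\frac{32r^2(k+1)}{\varepsilon},\ r\Big)\qquad\text{for all }\eta\le\tau .$$

*Proof.* Proposition 6 gives $R(\eta)\ge\zeta_1+\varepsilon2^{-\beta_\eta}/(32r(k+1))$. Now apply the right inequality of (2). □

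It also follows that the schedules on the frontier of [1] are necessarily brittle, in a sense similar to [8].

**Corollary 8.** *If an $r$-robust schedule has $R(0)=c(k,r)$, then $R(\tau)\ge r\exp(-2r^22^{-\tau})$ for every $\tau\le k$.*

*Proof.* We may assume $R(\tau)<r$. Use Proposition 6 with $\eta=0$ and $M=2^{k-\tau}$, together with $R(0)-\zeta_1\le r2^{-k}$. □

## 4. Searching with an unknown number of errors

In this section the hidden object is a point $\theta\in[0,1)$. Let $L_t(\theta)$ be the number of the first $t$ responses that are false for $\theta$. We want every set $\{\theta:L_t(\theta)\le\eta\}$ to have small diameter. All intervals are of the form $[a,a')$ and may be empty.

**Overview of the proof.** A *block* of queries cuts an interval into polynomially many pieces, and the pieces with few errors are very short. A binary search selects one piece, and a new block starts inside it.

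All decisions are kept on a stack. A "yes" adds two entries and a "no" removes one, so undoing a wrong decision takes three queries per error. During a block, the added entries are copies of the current interval. They make the interval costly to dislodge, although no queries are spent solely on confirming it.

### 4.1. Blocks

A block on an interval $J$ is a sequence of queries of the following kind. Divide $J$ into *classes* according to the number of errors since the block began. The query with *bias* $\alpha\in[0,1]$ asks whether $\theta$ belongs to $J$ and lies in the leftmost $\alpha$-fraction, by length, of its class. For $\alpha=1$ it simply asks whether $\theta\in J$. We encode a response by $\sigma=+1$ for yes and $\sigma=-1$ for no.

Before the $s$-th query there are at most $s$ classes, and the query cuts each at one point. After $n$ queries, the cut points therefore divide $J$ into at most $1+n(n+1)/2\le(n+1)^2$ intervals, called *pieces*. The number of errors is constant on each piece.

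**Lemma 9.** *Consider a block with biases $\alpha_1,\dots,\alpha_n$ and responses $\sigma_1,\dots,\sigma_n$. If a piece $P$ has $e$ errors, then for all $0<z\le\sqrt5-2$,*
$$|P|\le|J|\cdot2^{-F_z(n,e)}\exp\Big(\max\Big\{0,\sum_s\sigma_s(2\alpha_s-1)\Big\}\Big).$$

*Proof.* Give a point with $i$ errors the weight $z^i$, and let $W$ be the integral of the weight over $J$. A yes multiplies $W$ by $\alpha+(1-\alpha)z$, and a no multiplies it by $1-\alpha+\alpha z$. In both cases the factor is
$$\frac{1+z}2\Big(1+\frac{1-z}{1+z}\,\sigma(2\alpha-1)\Big).$$
Initially $W=|J|$, and at the end $W\ge|P|z^e$. The claim follows from $1+x\le\exp(x)$. □

Let $K\ge1$ be an integer. A *regulated block* has $b=K^2$ queries and keeps a counter $y$, initially 0. Each query has bias $1-y/(2K)$. After response $\sigma$, the counter becomes $y+\sigma$, truncated to $[0,2K]$.

**Lemma 10.** *A regulated block on $J$ has the following properties.*

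1. *On completion, $\sum_s\sigma_s(2\alpha_s-1)\le K$.*
2. *If a prefix of the block has response sum $\Sigma$, and has $e$ errors for some $\theta\in J$, then $\Sigma+e\ge0$.*

*Proof.* Let $w=y-K$, so that $2\alpha-1=-w/K$. The next value $w'$ satisfies $w'^2\le(w+\sigma)^2$. Hence $-\sigma w\le(w^2-w'^2+1)/2$. Summing gives $-\sum\sigma w\le(K^2+b)/2=K^2$, which is the first claim.

For the second, let $\xi=1$ if the response is false for $\theta$, and $\xi=0$ otherwise. The counter changes by at most $\sigma$, except when $y=0$ and $\sigma=-1$. In that case the bias is 1, so $\xi=1$. The change is thus always at most $\sigma+\xi$. The claim follows because the counter starts at 0 and stays nonnegative. □

### 4.2. The strategy

Fix $0\le\tau\le k$. For an integer constant $\nu$, set
$$m=6\tau+\nu\lceil\log(k+1)\rceil,\qquad n_0=\max\{0,k-m\},\qquad K=\lceil m^{1/3}\rceil,\qquad b=K^2,$$
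$$h_0=2\lceil\log(k+1)\rceil,\qquad h=2\lceil\log(b+1)\rceil,\qquad\Lambda=2(h_0+hm/b+1)+4b .$$
We have $m\ge\nu$ and $\Lambda\le4m/\nu+O(m^{2/3})$, with an absolute implied constant. We fix $\nu$ large enough that, for all $k$ and $\tau$,
$$\Lambda<m/2\le m-3\tau .\tag{3}$$

The strategy maintains a tree in which each node $v$ carries an interval $J(v)$. To *close* a node whose block is complete, we make it the root of a complete binary subtree. The leaves carry the pieces of the block from left to right, followed by empty intervals. Each inner node carries the union of its children's intervals. The new leaves are called *block nodes*, and each is *open* until it is closed in turn.

The root carries $[0,1)$. The first $n_0$ queries form a block on it with constant bias $1/2$, after which we close it with a subtree of depth $h_0$. Block nodes are closed with subtrees of depth $h$.

The remaining queries use a stack, which initially holds only the root. Let $v$ be its top entry.

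- **If $v$ is open,** ask the next query of a regulated block on $J(v)$. On yes, push two more copies of $v$. On no, pop one. If the block now has $b$ queries and a copy of $v$ remains, close $v$.
- **If $v$ has children,** ask whether $\theta\in J(v)$. On yes, push both children on top of $v$. On no, pop the top entry, unless it is the root.

When the last copy of a block node leaves the stack, its block and its descendants are erased. It is then open, and starts a new block if it returns to the top.

**Property 11.** *At every time $t\ge n_0$, there is a path $v_0,\dots,v_l$ from the root with the following properties.*

1. *From bottom to top, the stack holds $v_0$ and then, for $i=1,\dots,l$, at most one copy of the sibling of $v_i$ followed by at least one copy of $v_i$.*
2. *Only block nodes have several copies. If the block of such a node has had $n$ queries with response sum $\Sigma$, then the node has at most $1+(n+3\Sigma)/2$ copies.*

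*Proof.* The first part follows by induction. Pushing two children extends the path. Removing the last copy of $v_l$ replaces it by its sibling, if that is present, and otherwise shortens the path.

For the second part, the block has $(n+\Sigma)/2$ positive and $(n-\Sigma)/2$ negative responses. Together they add $(n+3\Sigma)/2$ copies. No copy is added after the node is closed. □

### 4.3. Analysis

Fix a time $t\in[n_0,k]$ and a point $\theta$. Let $u_0$ be the root. Let $u_1,\dots,u_g$ be, in order, the closed block nodes on the current path whose intervals contain $\theta$. Let $e_a$ be the number of errors for $\theta$ in the block of $u_a$, and let $\Sigma_a$ be the response sum of that block. These blocks use disjoint sets of queries, so $gb\le m$ and $\sum_ae_a\le L_t(\theta)$.

**Lemma 12.** $\displaystyle n_0+gb-3\sum_{a=0}^ge_a\ \ge\ t-3L_t(\theta)-\Lambda$.

*Proof.* Call a stack entry *good* if its interval contains $\theta$, and *bad* otherwise. Let
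$$\Psi=2\cdot\#\{\text{good entries}\}-\#\{\text{bad entries}\}.$$
At time $n_0$ we have $\Psi=2$. Consider a later query with top entry $v$, response $\sigma$ and error indicator $\xi$.

- If $v$ is bad, the true response is no, and it pops a bad entry. The false response pushes two bad entries. So $\Psi$ changes by $1-3\xi$.
- If $v$ is good and has children, the true response pushes one good and one bad entry. The false response pops at most one entry. So $\Psi$ changes by at least $1-3\xi$.
- If $v$ is good and open, $\Psi$ changes by $4$ on yes and by $-2$ on no. This equals $1+3\sigma=(1-3\xi)+3(\sigma+\xi)$.

The queries of the third kind form complete or partial regulated blocks on intervals containing $\theta$, some of which may since have been erased. By Lemma 10(2), the sum of $\sigma+\xi$ over each is nonnegative. Keeping these sums only for $u_1,\dots,u_g$, we obtain at time $t$
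$$\Psi\ge2+(t-n_0)-3(L_t(\theta)-e_0)+3\sum_{a=1}^g(\Sigma_a+e_a).\tag{4}$$

We now count the good entries. The good path nodes form an initial segment $v_0,\dots,v_j$. Block nodes occur at depths $h_0,h_0+h,h_0+2h,\dots$, and those that precede $v_j$ are closed. Hence $j\le h_0+gh$.

Among the siblings, only that of $v_{j+1}$ can be good. At most one path node is open, and it has at most $2b$ extra copies. Property 11 therefore gives
$$\Psi\le2\Big(h_0+gh+2+2b+\sum_{a=1}^g\frac{b+3\Sigma_a}2\Big)\le2+\Lambda+gb+3\sum_{a=1}^g\Sigma_a .\tag{5}$$
The sums $\Sigma_a$ cancel between (4) and (5), and the lemma follows. □

**Theorem 13.** *Let $\mu=\Lambda+b+2m/K=O(\tau^{2/3}+\log(k+1))$. For every response string, and all integers $0\le t\le k$ and $\eta\ge0$ with $t-3\eta\ge k-3\tau$,*
$$\operatorname{diam}\{\theta:L_t(\theta)\le\eta\}\le2^{\mu-\beta(t,\eta)} .$$

*Proof.* We may assume $t>3\eta$, since otherwise $\beta(t,\eta)=0$. The hypothesis implies $t\ge n_0$.

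We show that every $\theta$ with $L_t(\theta)\le\eta$ lies in the interval of some path node, of length at most $2^{\mu-\beta(t,\eta)}$. This suffices, because the path does not depend on $\theta$ and its intervals are nested.

Suppose first that $g=0$. Lemma 12 gives $t-3\eta\le n_0+\Lambda$. If $n_0>0$, the right side is less than $k-3\tau$ by (3), a contradiction. So $n_0=0$, and Property 3 gives $\beta(t,\eta)\le t-3\eta\le\Lambda\le\mu$. The root then has the required length.

Now let $g\ge1$. Put $n=n_0+(g-1)b$ and $e=e_0+\dots+e_{g-1}$. For $a<g$, the interval $J(u_{a+1})$ is the piece of the block of $u_a$ that contains $\theta$. Lemmas 9 and 10(1) give
$$|J(u_g)|\le2^{-F_z(n,e)}\exp(K(g-1))\le2^{-F_z(n,e)+2m/K}.$$
We have $e\le\eta$, and Lemma 12 gives $n-3e\ge t-3\eta-\Lambda-b$. By Property 3(2),
$$F_z(n,e)\ge F_z(t,\eta)-\Lambda-b .$$
Thus $|J(u_g)|\le2^{\mu-F_z(t,\eta)}$. The strategy does not depend on $z$, so we may optimize over $z$ and apply Property 3(1). □

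## 5. Optimal error profiles for contract scheduling and online bidding

An accurate estimate is not enough for scheduling, because a contract that ends just after the interruption is lost. We need a set that is guaranteed to contain the hidden point under $\tau$ errors, and that is smaller when fewer errors occur.

**Lemma 14.** *There is a strategy with $k$ queries that outputs a nonempty set $S\subseteq[0,1)$ with the following property. Whenever $L_k(\theta)\le\eta\le\tau$, we have $\theta\in S$ and $\operatorname{diam}S\le2^{\mu+1-\beta_\eta}$.*

*Proof.* Run the strategy of Section 4 until the first time $t_1$ at which some point $\theta^*$ has received $k-\tau$ true responses. If this never happens, all points have more than $\tau$ errors, and we output $[0,1)$.

Otherwise, let $i=t_1-(k-\tau)$. Every point has $L_{t_1}\ge i$, with equality for $\theta^*$, and $\tau-i$ queries remain. Define $S_j=\{\theta:L_{t_1}(\theta)\le j\}$. Starting from $j=i$, use each remaining query to ask whether $\theta\in S_j$, and increase $j$ by one after each no. Output $S=S_j$ for the final $j$. This set contains $\theta^*$.

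Let $L_k(\theta)\le\eta\le\tau$. Every no received while the index is at least $L_{t_1}(\theta)$ is false for $\theta$. Since $L_{t_1}(\theta)\ge i$, the final index satisfies $j\le L_k(\theta)\le\eta$.

Suppose that $\theta\notin S_j$. Then $\theta$ has more than $j$ errors in the first phase. The second phase has $(\tau-i)-(j-i)=\tau-j$ positive responses, and all are false for $\theta$ because the sets are nested. This gives $L_k(\theta)>\tau$, a contradiction.

To bound the diameter, take any $\theta'\in S_j\subseteq S_\eta$. Consider the hypothetical run in which the first phase continues for $\eta-i$ more queries, all answered truthfully for $\theta'$. At time $t=k-\tau+\eta$, both $\theta'$ and $\theta^*$ have at most $\eta$ errors. Since $t-3\eta\ge k-3\tau$, Theorem 13 gives $|\theta'-\theta^*|\le2^{\mu-\beta_\eta}$. □

**Theorem 15 (Upper bound).** *For all $r\ge4$ and $0\le\tau\le k$, there is a deterministic $r$-robust schedule with $k$ queries such that*
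$$R(\eta)\le c(\beta_\eta-\lambda,\ r)\qquad\text{for all }\eta\le\tau ,$$
*where $\lambda=\mu+1+\log(k+1)=O(\tau^{2/3}+\log(k+1))$ does not depend on $r$.*

*Proof.* Let $B=\min\{\zeta_2,1+2^k\}$, and write $\{\cdot\}$ for the fractional part. Apply Lemma 14 to $\theta=\{\log_BT\}$, and let $a=\inf S$.

Consider the contracts $x_i=(B-1)B^{a+i-2}$, for $i\ge0$. Contract $i$ ends before time $B^{a+i-1}$. Every $T\ge1$ lies in $[B^{a+i-1},B^{a+i})$ for some $i\ge0$, so its ratio is at most
$$\frac T{x_i}=\frac{B^{1+\{\theta-a\}}}{B-1}.$$
This never exceeds $B^2/(B-1)\le r$. If $\theta\in S$, it is at most $B^{1+\operatorname{diam}S}/(B-1)$.

The scheduler uses these contracts if the last quantity is at most 4, and uses doubling otherwise. The result is $r$-robust, and for $\eta\le\tau$,
$$R(\eta)\le\min\Big\{4,\ \frac{B^{1+\delta}}{B-1}\Big\},\qquad\text{where }\delta=2^{\mu+1-\beta_\eta}.$$

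Let $\kappa=\beta_\eta-\lambda$, so that $2^{-\kappa}=(k+1)\delta$. If $\kappa\le0$, we are done. Otherwise, the minimizer $B_*=\min\{\zeta_2,1+2^\kappa\}$ of Definition 1 satisfies $2\le B_*\le B\le2^{k+1}$. Therefore
$$\frac B{B-1}\,B^\delta\le\frac{B_*}{B_*-1}\,B_*^{(k+1)\delta}=c(\kappa,r).\qquad\square$$

This schedule has $R(\tau)\le4$. For $r>4$, it therefore belongs to the class covered by Theorem 7, for every $\tau\le k$. For $r=4$, the same is true when $\tau\le qk$ with $q<1/3$ fixed and $k$ large. Together, the two bounds give an exact description of the achievable exponents.

**Theorem 16 (Optimal profiles).** *Fix $r\ge4$, $q\in[0,1]$ and a function $E:[0,q]\to(0,\infty)$. There exist $r$-robust schedules, one for each $k$, with*
$$R(\lfloor pk\rfloor)\le\zeta_1+2^{-(E(p)-o(1))k}\qquad\text{for every }p\in[0,q]$$
*if and only if $q<1/3$ and $E(p)\le\beta(1-q+p,\ p)$ for every $p\in[0,q]$.*

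*Proof.* Take $\tau=\lfloor qk\rfloor$ and $\eta=\lfloor pk\rfloor$. By homogeneity and continuity, $\beta_\eta=k\beta(1-q+p,p)+o(k)$. Sufficiency follows from Theorem 15 and (2).

Conversely, $E(q)>0$ implies $R(\tau)\le\zeta_1+o(1)\le3r/4$ for large $k$. Theorem 7 and (2) then give $E(p)\le\beta(1-q+p,p)$. At $p=q$, this forces $\beta(1,q)>0$, and hence $q<1/3$. □

**Observation 17.** Theorem 15 compares with the earlier guarantees as follows.

Take $\tau=\lfloor k/3\rfloor$ and an error fraction $p\le1/4$. Property 3 with $z=1/8$ gives
$$\beta(\tfrac23+p,\ p)\ge(\tfrac23+p)\log\tfrac{16}9-3p>\tfrac12-2p .$$
The right side is the exponent of [1] with its tolerance set to the true error.

Next take $\eta=\tau=\lfloor qk\rfloor$ with $0<q<1/3$. Our exponent $\beta(1,q)$ strictly exceeds the exponent $f(q)=(1-q)(1-H(\frac q{1-q}))$ of [6]. For $q\le p_*$, this holds because $n(1-H(q/n))$ is strictly increasing in $n>2q$. It extends to $[p_*,1/3)$ because there $f$ is convex, $\beta(1,\cdot)$ is linear, and both vanish at $1/3$.

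Last, we turn to online bidding, where only the hypothesis of the lower bound changes.

**Theorem 18.** *Theorems 15 and 16 hold for online bidding. So does Theorem 7, with the hypothesis $R(\tau)\le(1-\varepsilon)\zeta_1^2$.*

*Proof.* For the upper bound, apply Lemma 14 to $\theta=\{\log_Bu\}$. Let $a=\sup S$, and bid $B^{a+i-1}$ for $i\ge0$. The successful bid equals $uB^{\{a-\theta\}}$, and the total payment is at most $B/(B-1)$ times this bid. The rest of the proof of Theorem 15 is unchanged.

For the lower bound, follow Proposition 6 with $\gamma=\zeta_1/\sqrt{R(\tau)}$, so that $\ln\gamma\ge\varepsilon/2$. We obtain large targets $u<u'$, and now answer the last $\tau-\eta$ queries truthfully for $u$. Let $x_i$ be the first bid that is at least $u$.

If $x_i<u'$, then by Lemma 4 the payment for $u'$ is at least
$$C_{i+1}\ge\zeta_1\rho x_i\ge\zeta_1\rho u'/\gamma .$$
For $\rho$ close to $\zeta_1$, this contradicts $R(\tau)=\zeta_1^2/\gamma^2$. Hence $x_i\ge u'$, and $R(\eta)\ge C_i/u\ge\rho\gamma^{1/M}$. In the limit, $R(\eta)\ge\zeta_1+\varepsilon/(2M)$, which gives the bound of Theorem 7.

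The proof of Theorem 16 then applies, since $\zeta_1<\zeta_1^2$. □

## 6. Discussion

Formula (1) describes the cost of caution. Errors that occur are paid for at the optimal rate of feedback coding. Each error that is tolerated but does not occur removes one query. A single schedule achieves this without knowing how many errors there will be.

The bounds are tight in the exponent but are not exact for finite $k$. They differ by $O(\tau^{2/3}+\log k)$ perfect queries for fixed $r$ and $\varepsilon$, and we do not know whether simultaneous optimality forces a superlogarithmic loss. Also, each of our queries is a union of at most $(k+1)^2$ intervals in $\{\log_BT\}$, whereas the strategies of [1, 6] use comparisons. It remains open whether comparisons suffice for the optimal profile.

## References

[1] S. Angelopoulos, D. Arsénio, S. Kamali, Competitive sequencing with query predictions. Earlier version: arXiv:2111.05281.

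[2] S. J. Russell, S. Zilberstein, Composing real-time systems, in: Proc. IJCAI, 1991, pp. 212–217.

[3] M. Chrobak, C. Kenyon, J. Noga, N. E. Young, Incremental medians via online bidding, Algorithmica 50 (2008) 455–478.

[4] S. Angelopoulos, S. Kamali, Contract scheduling with predictions, J. Artif. Intell. Res. 77 (2023) 395–426.

[5] S. Angelopoulos, C. Dürr, S. Jin, S. Kamali, M. P. Renault, Online computation with untrusted advice, in: Proc. ITCS, 2020, pp. 52:1–52:15.

[6] S. Angelopoulos, S. Kamali, Rényi-Ulam games and online computation with imperfect advice, in: Proc. MFCS, 2023, pp. 13:1–13:15.

[7] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, J. Spencer, Coping with errors in binary search procedures, J. Comput. Syst. Sci. 20 (1980) 396–404.

[8] A. Elenter, S. Angelopoulos, C. Dürr, Y. Lefki, Overcoming brittleness in Pareto-optimal learning-augmented algorithms, in: Proc. NeurIPS, 2024.

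[9] I. Zaakour, M. Degryse, C. Dürr, V. Perchet, S. Angelopoulos, Harnessing randomization in learning-augmented contract scheduling, arXiv:2612.43210, 2026.

[10] E. R. Berlekamp, Block coding for the binary symmetric channel with noiseless, delayless feedback, in: Error-Correcting Codes, Wiley, 1968, pp. 61–88.

[11] K. Sh. Zigangirov, On the number of correctable errors for transmission over a binary symmetrical channel with feedback, Probl. Inf. Transm. 12 (1976) 85–97.

[12] O. Shayevitz, M. Feder, Achieving the empirical capacity using feedback, Part I: Memoryless additive models, arXiv:0808.4135, 2008.

[13] U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with noisy information, SIAM J. Comput. 23 (1994) 1001–1018.

[14] R. Ahlswede, C. Deppe, V. Lebedev, Non-binary error correcting codes with noiseless feedback, localized errors, or both, in: Proc. ISIT, 2006.

[15] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: Proc. ICML, 2003, pp. 928–936.

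[16] H. Yamamoto, K. Itoh, Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback, IEEE Trans. Inf. Theory 25 (1979) 729–733.
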